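# A Spectral Algorithm for Overcomplete Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for independent subspace analysis when the hidden sources have more dimensions in total than the observations. The input is a sample from $y=\sum_i A_is_i+\xi\in\mathbb R^d$, where the $s_i$ are independent random vectors of unknown dimensions $r_i$ and $\xi$ is Gaussian noise. For smoothed mixing matrices and sources with non-degenerate kurtosis, we recover every subspace $\operatorname{img}A_i$ from the fourth cumulant whenever $\sum_i r_i^2\le d^{2-\delta}$. With higher cumulants we handle any polynomial number of sources, drawn from any fixed finite family of bounded irreducible laws.

The algorithm builds on the lifting step that Hopkins, Schramm and Shi use for rank-one tensor decomposition. We show that the operators which preserve the lifted subspace form a commutative algebra, and that its spectral projectors separate the sources.

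## 1 Introduction

Independent component analysis explains a random vector as a linear mixture of independent scalars. Features of real signals often come in dependent groups, such as the components of one heartbeat [Car98] or the phases of one edge in an image [HH00]. *Independent subspace analysis* (ISA) keeps independence between groups and drops it within them. We observe independent copies of
$$y=\sum_{i=1}^n A_is_i+\xi .\tag{1.1}$$
Here $A_i\in\mathbb R^{d\times r_i}$, the sources $s_i\in\mathbb R^{r_i}$ are independent, and $\xi$ is an independent Gaussian vector with unknown covariance. The task is to find the subspaces $U_i=\operatorname{img}A_i$. The model is *overcomplete* if $\sum_i r_i>d$.

Two special cases have been studied extensively.

1. (Scalar sources) If every $r_i=1$, the cumulants of $y$ are sums of rank-one tensors. Tensor decomposition then solves the problem even when $n\gg d$ [DCC07, GVX14].
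2. (Invertible mixing) If $\mathbb R^d=\bigoplus_iU_i$, a linear map separates the sources, and one can look for it by joint block diagonalization [The06].

Goyal, Vempala and Xiao [GVX14], having treated overcomplete scalar sources, asked for an efficient algorithm for ISA. In the overcomplete regime both approaches above lose their starting point. A vector source has no canonical rank-one terms, and no linear map separates the sources.

We give what is, to our knowledge, the first polynomial-time guarantee for overcomplete ISA. The algorithm computes one column space, two kernels and one eigendecomposition. It is told neither the number of sources nor their dimensions.

### 1.1 Our results

Write $V=\mathbb R^d$, and let $U\wedge V$ be the span of the tensors $u\otimes v-v\otimes u$ with $u\in U$, $v\in V$. Our condition on the mixing does not involve the sources.

**Definition 1.1.** Subspaces $E_1,\dots,E_n$ are *$\kappa$-independent* if $\|\sum_i z_i\|^2\ge\kappa^2\sum_i\|z_i\|^2$ for all $z_i\in E_i$.

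**Definition 1.2.** Fix $k\ge2$. Subspaces $U_1,\dots,U_n\subseteq V$ are *$\kappa$-non-degenerate* if the subspaces $U_i^{\otimes(k-1)}\otimes(U_i\wedge V)$ are $\kappa$-independent.

**Definition 1.3.** For $0<\rho\le1$, the mixing is *$\rho$-smoothed* if $A_i=\bar A_i+G_i$, where the $\bar A_i$ are arbitrary with $\|\bar A_i\|\le1$ and all entries of the $G_i$ are independent $\mathcal N(0,\rho^2)$.

We prove that smoothed subspaces are non-degenerate with inverse-polynomial $\kappa$. The fourth cumulant of a source acts on symmetric matrices, and we call this map its *kurtosis operator*.

**Theorem 1.4** (Special case of Theorem 7.2). *Fix $\delta\in(0,1)$ and let $d$ be sufficiently large. Suppose that $\sum_i r_i^2\le d^{2-\delta}$ and that the mixing is $\rho$-smoothed. Suppose that every kurtosis operator has least singular value at least $\sigma$, and that $\mathbb E\|s_i\|^8,\mathbb E\|\xi\|^8\le\mu$.*

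*There is an algorithm with time and sample complexity $\operatorname{poly}(d,\mu,1/\rho,1/\sigma,1/\varepsilon)$ which, with probability at least $0.9$, returns the orthogonal projectors onto $U_1,\dots,U_n$, in some order, each to within $\varepsilon$.*

For scalar sources the hypothesis is nonzero kurtosis. For a spherically symmetric source, as in [HH00], the kurtosis operator is $X\mapsto\frac\beta3(2X+\operatorname{Tr}(X)\,\mathrm{Id})$, where $\beta$ is the fourth cumulant of one coordinate. So $\sigma=2|\beta|/3$ works in every dimension. Sources may be large: the theorem allows $d^{0.9}$ sources of dimension $\sqrt d$.

When the source laws are fixed, no condition on cumulants is needed. Call a law *irreducible* if it is not supported on an affine hyperplane and no invertible linear map turns it into two independent subvectors. This is the usual requirement in ISA, since a source with independent parts can equally be counted as two sources.

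**Theorem 1.5.** *Fix $c\ge1$ and a finite family of compactly supported irreducible laws, and let $d$ be sufficiently large. Suppose that $n\le d^c$, that every source has a law in the family, that the mixing is $\rho$-smoothed, and that $\mathbb E\|\xi\|^2\le\mu$. Then the conclusion of Theorem 1.4 holds with time and sample complexity $\operatorname{poly}(d,\mu,1/\rho,1/\varepsilon)$.*

The polynomial in Theorem 1.5 depends on the family, and we do not prove a bound that is uniform over all irreducible laws. The exponents in both theorems are large and have not been optimized.

### 1.2 Related works

| Work | Source dimension | Size of model | Guarantee |
|---|---|---|---|
| [DCC07, MSS16, HSS19] | $1$ | $n\lesssim d^2$ | polynomial time, order 4 |
| [GVX14] | $1$ | $n\le\operatorname{poly}(d)$ | polynomial time |
| [The06, GT12, GS24] | any | $\sum r_i=d$ | uniqueness |
| [KP19] | any | $\sum r_i^2\lesssim d^2$ | iterative, no global guarantee |
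| this paper | any | $\sum r_i^k\le d^{k-\delta}$ | smoothed polynomial time, order $2k$ |

**Lifting.** Hopkins, Schramm and Shi [HSS19], following the FOOBI algorithm [DCC07], obtain $\operatorname{Span}(a_i^{\otimes3})$ by intersecting $\operatorname{Span}(a_i^{\otimes2})\otimes V$ with the symmetric tensors. We take this operation from them. For $k=2$ and $r_i=1$, Definition 1.2 is their condition up to normalization. They left its smoothed analysis open, and Theorem 8.1 supplies one for $n\le d^{2-\delta}$. Another extension of FOOBI [JLV23] finds isolated points of a variety in a subspace. Our components are not isolated points.

**Block decompositions.** The cumulants of (1.1) are symmetric block term decompositions [DeL08, KP19]. Our rounding step descends from the center of a form [Har75], from block diagonalization by a random commuting matrix [MM11], and from vector space decomposition [GKS20, CGKMS24]. The last of these is closest, and [CGKMS24] uses it for smoothed subspace clustering. It starts from spans at two consecutive tensor orders, both of which must be direct sums. The flattenings of an overcomplete fourth cumulant supply only one such span. Lifting supplies the other.

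**Smoothed analysis.** The smoothed model, and the device of giving different modes disjoint coordinates, come from [BCMV14]; see also [BCPV19, BESV24]. Our singular value bound uses a log-determinant potential, in the spirit of the one used for linear bandits [APS11].

## 2 Overview of algorithm

We describe the case $k=2$. The fourth cumulant of $y$ is $K=\sum_iK_i$, with $K_i\in\operatorname{Sym}^4(U_i)$.

**Invertible mixing.** Suppose $V=\bigoplus_iU_i$. Applying the projector onto $U_i$ along the other summands to one mode of $K$ gives $K_i$, which is again symmetric. The matrices that preserve symmetry in this way solve a linear system. Typically the $n$ projectors span its solutions, so a random solution has the $U_i$ as eigenspaces.

**Challenges of overcompleteness.** When $\sum_ir_i>d$ these projectors do not exist. They do exist one order higher: if the kurtosis operators are invertible, the square flattening of $K$ has column space $S=\bigoplus_i\operatorname{Sym}^2(U_i)$. We need linear equations that single out the projectors of this direct sum.

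**Lifting.** The equations come from $S^+=(S\otimes V)\cap\operatorname{Sym}^3(V)$. Write $Z\in S^+$ as $\sum_iZ_i$ with $Z_i\in\operatorname{Sym}^2(U_i)\otimes V$, and antisymmetrize the last two modes. This kills $Z$ and sends $Z_i$ into $U_i\otimes(U_i\wedge V)$. Non-degeneracy forces each image to vanish. Hence $S^+=\bigoplus_i\operatorname{Sym}^3(U_i)$.

**Rounding.** We look for operators $X$ on $S$ such that $X\otimes\mathrm{Id}$ preserves $S^+$. Such an operator cannot move part of source $i$ to source $j$. The result would have two modes in $U_j$ and one in $U_i$, so it would not be symmetric. Thus $X$ is block diagonal.

> **Algorithm 1** (with exact input)
>
> 1. *Lifting.* Compute the column space $S$ of the flattening of $K$, and then $S^+$.
> 2. *Rounding.*
>    - (a) Compute $\mathcal C=\{X:(X\otimes\mathrm{Id})S^+\subseteq S^+\}$.
>    - (b) Draw a Gaussian $X\in\mathcal C$. Compute its spectral projectors, adding those of conjugate eigenvalues.
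>    - (c) Apply each projector to the flattening of $K$. Output the resulting tensor and the span of its first mode.

**Conditioning.** To bound $\kappa$, we reduce to matrices whose blocks of rows are independent. A few explicit choices of blocks make such a matrix well conditioned. We show that slightly more random blocks do so too.

**Organization.** Sections 3 and 4 give notation and tools. Sections 5 and 6 analyze the two stages, and Section 7 combines them. Section 8 bounds the condition number.

## 3 Preliminaries

**Linear algebra.** Tensors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, and spaces of matrices carry the Frobenius inner product. We write $\operatorname{gap}(M)$ for the least nonzero singular value of $M$, with $\operatorname{gap}(0)=\infty$.

Let $\operatorname{Alt}Z=\frac12(Z-Z^{\rm sw})$, where $Z^{\rm sw}$ is $Z$ with its last two modes swapped. A tensor in $\operatorname{Sym}^k(V)\otimes V$ is symmetric exactly when $\operatorname{Alt}$ kills it. If $Z\in U^{\otimes k}\otimes V$ is split as $Z'+Z''$, with last modes in $U$ and $U^\perp$ respectively, then
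$$\|\operatorname{Alt}Z\|^2=\|\operatorname{Alt}Z'\|^2+\tfrac12\|Z''\|^2.\tag{3.1}$$
For $h\in V^{\otimes k}$ and a unit vector $u$, with $h(\cdot,u)$ the contraction in the last mode,
$$\|\operatorname{Alt}(h\otimes u)\|^2=\tfrac12\big(\|h\|^2-\|h(\cdot,u)\|^2\big).\tag{3.2}$$

**Cumulants.** Fix constants $k\ge2$ and $\ell\ge2k$. A *list* $T$ over a space $U$ consists of one symmetric tensor over $U$ of each order $2k,\dots,\ell$. For Theorem 1.4 it suffices to take $k=2$ and $\ell=4$. The matrix $T_{[p]}$ is formed by flattening each tensor with its first $p$ modes as rows and placing the results side by side.

Cumulants are additive over independent summands, and those of a Gaussian vanish above order two. So the cumulant list of $y$ is $K=\sum_iK_i$, where $K_i$ is the cumulant list of $A_is_i$, a list over $U_i$.

**Lifts and centers.** For a subspace $H\subseteq\operatorname{Sym}^k(U)$, define
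$$H^+=\ker(\operatorname{Alt}|_{H\otimes U}),\qquad \mathcal C(H)=\{X\in\operatorname{End}(H):(X\otimes\mathrm{Id})H^+\subseteq H^+\}.$$
The *center* $\mathcal C(H)$ is an algebra containing the identity. It is the kernel of the linear map
$$\mathcal D_H:X\mapsto\operatorname{Alt}\circ(X\otimes\mathrm{Id})|_{H^+}.$$
If $H=\operatorname{img}T_{[k]}$, then every column of $T_{[k+1]}$ lies in $H^+$.

**Definition 3.1.** Let $T$ be a list over $U$, let $H=\operatorname{img}T_{[k]}$, and let $0<\gamma\le\frac12$. The list is *$\gamma$-conditioned* if $T_{[1]}$, $T_{[k]}$, $\operatorname{Alt}|_{H\otimes U}$ and $\mathcal D_H$ all have gap at least $\gamma$. It is *cohesive* if $\operatorname{img}T_{[1]}=U$ and $\mathcal C(H)$ consists of scalars.

Every list is $\gamma$-conditioned for some $\gamma>0$. Transporting a list along an injective map $A$ composes each of the four maps with tensor powers of $A$ and of its inverse. This conjugates the center and preserves cohesion. It changes $\gamma$ by a factor polynomial in $\|A\|$ and $1/\sigma_{\min}(A)$.

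## 4 Tools for analysis

**Fact 4.1.** *Let $\operatorname{gap}(M)\ge\tau$ and $\|\widetilde M-M\|\le\eta\le\tau/4$. Delete the singular values of $\widetilde M$ below $\tau/2$. The result has the rank of $M$, and its image and kernel projectors are within $2\eta/\tau$ of those of $M$.*

*Proof.* The ranks agree by Weyl's inequality. If $Q\Sigma W^\top$ is the retained part and $\Pi$ projects onto $\operatorname{img}M$, then $(\mathrm{Id}-\Pi)Q=(\mathrm{Id}-\Pi)(\widetilde M-M)W\Sigma^{-1}$ has norm at most $2\eta/\tau$. Transpose for the kernel. ∎

**Fact 4.2.** *Let $A$ be a fixed $a\times b$ matrix, $b\le a$, plus independent $\mathcal N(0,\rho^2)$ entries. Then $\Pr[\sigma_{\min}(A)\le t\rho/\sqrt b]\le bt$.*

*Proof.* Each column lies within $t\rho$ of the span of the others with probability at most $t$. The least such distance is at most $\sqrt b\,\sigma_{\min}(A)$. ∎

**Standing assumptions for Sections 5 and 6.** The $U_i$ are $\kappa$-non-degenerate, $d\ge2$, and each $K_i$ is a nonzero $\gamma$-conditioned list over $U_i$. We put $H_i=\operatorname{img}(K_i)_{[k]}$ and $S=\operatorname{img}K_{[k]}$. The algorithm knows an upper bound $\Lambda$ on $d,n,1/\kappa,1/\gamma$ and all $\|K_i\|$, and $\operatorname{poly}$ means $\Lambda^{O(1)}$.

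A quantity is *stably computable* if, given $K$ to within $\eta\le1/\operatorname{poly}$, we can compute it to within $\operatorname{poly}\cdot\,\eta$ in time polynomial in $\Lambda/\eta$. By Fact 4.1, if a matrix is stably computable and has gap at least $1/\operatorname{poly}$, then so are its image and kernel projectors, and its rank can be found exactly.

## 5 Lifting

**Lemma 5.1** (Correctness of lift). *We have $S=\bigoplus_iH_i$ and $S^+=\bigoplus_iH_i^+$. The orthogonal projectors $\Pi$ and $\Pi^+$ onto these spaces are stably computable.*

### 5.1 Algebraic identifiability

We first record what non-degeneracy says about lower orders.

**Lemma 5.2.** *(a) For every $p\ge k$, the spaces $U_i^{\otimes p}$ are $\kappa$-independent. (b) If $i\ne j$ and $u\in U_i$, then $\operatorname{dist}(u,U_j)\ge\kappa\|u\|/\sqrt k$.*

*Proof.* By (3.2), $\sum_{a=1}^d\|\operatorname{Alt}(h\otimes e_a)\|^2=\frac{d-1}2\|h\|^2$ for every $h$. Given $h_i\in U_i^{\otimes k}$, apply non-degeneracy to the tensors $\operatorname{Alt}(h_i\otimes e_a)$ and sum over $a$. This proves (a) for $p=k$. For larger $p$, apply that case to each slice.

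For (b), take unit vectors $u\in U_i$ and $v\in U_j$ with $t=\langle u,v\rangle\ge0$. Part (a) applied to $u^{\otimes k}-v^{\otimes k}$ gives $\kappa^2\le1-t^k\le k(1-t^2)$. ∎

**Lemma 5.3.** *We have $S=\bigoplus_iH_i$ and $S^+=\bigoplus_iH_i^+$. Moreover,*
$$\operatorname{gap}(K_{[k]})\ge\kappa^2\gamma,\qquad\operatorname{gap}(\operatorname{Alt}|_{S\otimes V})\ge\kappa\gamma/\sqrt n .$$

*Proof.* Concatenate thin singular value decompositions of the $(K_i)_{[k]}$ to write $K_{[k]}=Q\Sigma W^\top$, with $\Sigma\succeq\gamma\,\mathrm{Id}$ diagonal. The $i$-th column space lies in $U_i^{\otimes k}$, and the $i$-th row space lies in $\bigoplus_{p=k}^{\ell-k}U_i^{\otimes p}$. By Lemma 5.2(a), $Q$ and $W$ have full column rank and least singular value at least $\kappa$. This proves the claims about $S$ and $K_{[k]}$.

Clearly $\sum_iH_i^+\subseteq S^+$, and the sum is direct. Write any $Z\in S\otimes V$ as $\sum_iZ_i$ with $Z_i\in H_i\otimes V$. Non-degeneracy, followed by (3.1) and Definition 3.1, gives
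$$\|\operatorname{Alt}Z\|^2\ge\kappa^2\sum_i\|\operatorname{Alt}Z_i\|^2\ge\kappa^2\gamma^2\sum_i\operatorname{dist}(Z_i,H_i^+)^2\ge\frac{\kappa^2\gamma^2}n\operatorname{dist}\Big(Z,\bigoplus_iH_i^+\Big)^2 .$$
This proves the other two claims. ∎

### 5.2 Robustness

*Proof of Lemma 5.1.* The projector $\Pi$ is stably computable by Lemma 5.3. The space $S^+$ is the kernel of
$$Z\mapsto\big(\operatorname{Alt}(\Pi\otimes\mathrm{Id})Z,\ \ Z-(\Pi\otimes\mathrm{Id})Z\big)$$
on $V^{\otimes(k+1)}$. This map is a Lipschitz function of $\Pi$, and its gap is at least $\min(1,\kappa\gamma/\sqrt n)$. ∎

## 6 Rounding

For $X\in\operatorname{End}(\operatorname{img}T_{[k]})$, let $X\cdot T$ denote the result of applying $X$ to the first $k$ modes of each tensor in $T$.

### 6.1 The center of the lifted space

**Lemma 6.1.** *Let $T$ be a list and $H=\operatorname{img}T_{[k]}$. Then $X\cdot T$ is symmetric for every $X\in\mathcal C(H)$, and $\mathcal C(H)$ is commutative.*

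*Proof.* The columns of $T_{[k+1]}$ lie in $H^+$, so $X\cdot T$ is symmetric in its first $k+1$ modes. It is also symmetric in all modes after the $k$-th. These two sets overlap, so $X\cdot T$ is symmetric.

Consequently $X\cdot T=X'T$, where the prime denotes action on modes $k+1,\dots,2k$. For $X,Y\in\mathcal C(H)$,
$$(XY)\cdot T=X\cdot(Y'T)=Y'(X\cdot T)=(YX)'T=(YX)\cdot T .$$
Since $T_{[k]}$ has image $H$, we get $XY=YX$. ∎

Let $P_i:S\to H_i$ be the projector along the other summands. By Lemma 5.2(a), $\|P_i\|\le1/\kappa$. The next lemma says that mixing adds nothing to the center.

**Lemma 6.2.** *We have $\mathcal C(S)=\bigoplus_i\mathcal C(H_i)$, and the orthogonal projector onto $\mathcal C(S)$ is stably computable.*

*Proof.* The inclusion $\supseteq$ follows from $S^+=\bigoplus_iH_i^+$. Take $X\in\operatorname{End}(S)$, put $e=\|\mathcal D_SX\|_F$, and let $X_{ji}=P_jX|_{H_i}$. For $Z\in H_i^+$, the tensor $(X_{ji}\otimes\mathrm{Id})Z$ lies in $U_j^{\otimes k}\otimes V$. Non-degeneracy therefore gives
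$$\|\operatorname{Alt}(X_{ji}\otimes\mathrm{Id})Z\|\le e\|Z\|/\kappa\qquad\text{for every }j.\tag{6.1}$$

For $j=i$ this shows $\|\mathcal D_{H_i}X_{ii}\|_F\le\operatorname{poly}\cdot\,e$. So $X_{ii}$ is within $\operatorname{poly}\cdot\,e$ of $\mathcal C(H_i)$.

For $j\ne i$, the last mode of $(X_{ji}\otimes\mathrm{Id})Z$ lies in $U_i$. Combining (3.1) for $U=U_j$ with Lemma 5.2(b) and (6.1),
$$\|(X_{ji}\otimes\mathrm{Id})Z\|\le\sqrt{2k}\,e\|Z\|/\kappa^2 .$$
Square this and sum over the columns $Z$ of $(K_i)_{[k+1]}$. We obtain
$$\gamma\|X_{ji}\|_F\le\|X_{ji}(K_i)_{[k]}\|_F\le\sqrt{2k}\,e\|K_i\|/\kappa^2 .$$
Since $X=\sum_{i,j}X_{ji}P_i$, it is within $\operatorname{poly}\cdot\,e$ of $\bigoplus_i\mathcal C(H_i)$. This proves the equality, and also $\operatorname{gap}(\mathcal D_S)\ge1/\operatorname{poly}$.

Extend operators on $S$ by zero on $S^\perp$. Then $\mathcal C(S)$ is the kernel of
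$$X\mapsto\big(\operatorname{Alt}(\Pi X\Pi\otimes\mathrm{Id})\Pi^+,\ \ X-\Pi X\Pi\big).$$
This map is stably computable by Lemma 5.1, and its gap is at least $1/\operatorname{poly}$. ∎

### 6.2 Extracting the projectors

A commutative matrix algebra $\mathcal C$ splits the complexified space into joint generalized eigenspaces. Each has a linear eigenvalue function $\chi:\mathcal C\to\mathbb C$ and a projector $P_\chi\in\mathcal C\otimes\mathbb C$. The *minimal projectors* of $\mathcal C$ are the operators $P_\chi$ for real $\chi$, and $P_\chi+P_{\bar\chi}$ for non-real $\chi$.

**Lemma 6.3** (Correctness of round). *Suppose that for $\mathcal C=\mathcal C(S)$ we have $\|P_\chi\|\le\operatorname{poly}$, and that $(X-\chi(X))^\nu P_\chi=0$ for all $X\in\mathcal C$, all $\chi$ and some constant $\nu$. Then, with probability at least $0.99$, the minimal projectors are stably computable up to order.*

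*Proof.* Let $X$ be the projection onto $\mathcal C$ of a standard Gaussian matrix. With probability $0.995$ that matrix has norm at most $\operatorname{poly}$, and then Lemma 6.2 gives an approximation $\widetilde X$ with error $\operatorname{poly}\cdot\,\eta$.

Treat $S^\perp$ as one more eigenspace, with eigenvalue function $0$. For $\chi\ne0$ and $\chi'\ne\chi$, the functional $\chi-\chi'$ equals $1$ at $P_\chi$. It therefore has modulus at least $\frac12$ at the real or the imaginary part of $P_\chi$, both of which lie in $\mathcal C$. So the real or imaginary part of $\chi(X)-\chi'(X)$ is a Gaussian with variance at least $1/\operatorname{poly}$. By a union bound, with probability $0.995$ all the values $\chi(X)$ are $\Delta$-separated, for a known $\Delta=1/\operatorname{poly}$.

Outside the discs of radius $\Delta/8$ around these values, the resolvent
$$(z-X)^{-1}=\sum_\chi\sum_{j<\nu}\frac{(X-\chi(X))^jP_\chi}{(z-\chi(X))^{j+1}}$$
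has norm at most $\operatorname{poly}$. By a Neumann series, $(z-\widetilde X)^{-1}$ exists there and differs from it by $\operatorname{poly}\cdot\,\eta$. Hence the eigenvalues of $\widetilde X$ lie in the discs, and two share a disc exactly when they are within $\Delta/2$.

Integrating the resolvents around a disc shows that the spectral projector of its cluster is within $\operatorname{poly}\cdot\,\eta$ of $P_\chi$. Discard the cluster at zero and add conjugate clusters. ∎

If all $K_i$ are cohesive, then $\mathcal C(S)=\operatorname{Span}(P_1,\dots,P_n)$. The lemma then applies with $\nu=1$, and the minimal projectors are the $P_i$.

### 6.3 Sources with a full-rank flattening

**Lemma 6.4.** *Let $T$ be a list over $\mathbb R^r$ with $\operatorname{img}T_{[k]}=\operatorname{Sym}^k(\mathbb R^r)$ and $\operatorname{gap}(T_{[k]})\ge\sigma$. Then $T$ is cohesive and $\min(\sigma,c_kr^{-k/2})$-conditioned, for a constant $c_k>0$.*

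*Proof.* For a unit vector $u$ we have $\|u^\top T_{[1]}\|\ge\|(u^{\otimes k})^\top T_{[k]}\|\ge\sigma$. Next, $H^+=\operatorname{Sym}^{k+1}(\mathbb R^r)$. For $Z\in H\otimes\mathbb R^r$, the symmetrization of $Z$ has squared norm $(\|Z\|^2+k\langle Z,Z^{\rm sw}\rangle)/(k+1)$. Hence $\|\operatorname{Alt}Z\|^2=\frac{k+1}{2k}\operatorname{dist}(Z,H^+)^2$.

It remains to treat $\mathcal D_H$, and we may assume $r\ge2$. Let $e=\|\mathcal D_HX\|_F$, let $u$ be a unit vector, and put $h=Xu^{\otimes k}$. Then $\|\operatorname{Alt}(h\otimes u)\|\le e$. By (3.2), projecting the last mode of $h$ onto $u$ moves $h$ by at most $\sqrt2e$. By symmetry the same holds in every mode, so
$$Xu^{\otimes k}=\lambda_uu^{\otimes k}+O(e)$$
for a scalar $\lambda_u$.

In any plane containing $u_0=e_1$, take unit vectors $u_j$ at angles $\pi j/(k+2)$ from $u_0$, for $0\le j\le k+1$. Any $k+1$ of their $k$-th powers form a basis for the symmetric tensors on the plane. So there is a relation $\sum_j\beta_ju_j^{\otimes k}=0$ whose coefficients are nonzero and depend only on $k$. Applying $X-\lambda_{u_0}$ to it gives $\lambda_{u_j}=\lambda_{u_0}+O(e)$.

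Thus $\|(X-\lambda_{u_0})u^{\otimes k}\|=O(e)$ for every unit $u$ in the plane, and hence for every unit $u\in\mathbb R^r$. By polarization, the same bound holds on each element of the orthonormal monomial basis. Therefore $\|X-\lambda_{u_0}\mathrm{Id}\|_F=O(r^{k/2}e)$. ∎

### 6.4 Sources that are not cohesive

In general the minimal projectors $P$ of $\mathcal C(H)$ cut a list $T$ into *pieces* $P\cdot T$. Call $\operatorname{img}(P\cdot T)_{[1]}$ the *support* of the piece. A set of pieces is *connected* if it cannot be split into two nonempty parts whose supports span linearly independent subspaces.

**Lemma 6.5.** *Let $s\in\mathbb R^r$ have a compactly supported irreducible law. For all sufficiently large $\ell$, the pieces of its cumulant list form a connected set, and their supports span $\mathbb R^r$.*

*Proof.* The space $H$ increases with $\ell$, so it is eventually constant. From then on the minimal projectors are fixed and the supports increase, so they too are eventually constant. By Lemma 6.1, every cumulant of order at least $2k$ is then a sum of symmetric tensors, each over one of these supports.

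The function $\psi(u)=\log\mathbb Ee^{\langle u,s\rangle}$ is real-analytic on $\mathbb R^r$ and satisfies $|\psi(u)|=O(\|u\|)$. If some $v\ne0$ is orthogonal to every support, then $t\mapsto\psi(tv)$ is a polynomial. By the growth bound it is linear, so $\langle v,s\rangle$ is constant. This contradicts irreducibility.

If the pieces are not connected, choose coordinates $s=(s',s'')$ adapted to the two spans. All mixed cumulants of order at least $2k$ vanish, so
$$\psi(u',u'')-\psi(u',0)-\psi(0,u'')$$
is a polynomial with only mixed monomials. By the growth bound it is zero. Then $s'$ and $s''$ are independent, again a contradiction. ∎

## 7 Combining lift and round

**Theorem 7.1.** *Fix $k\ge2$ and $\ell\ge2k$. Let $d\ge2$, let $U_1,\dots,U_n$ be $\kappa$-non-degenerate, and let $K_i$ be a cohesive $\gamma$-conditioned list over $U_i$. Let $\Lambda$ be as in Section 4. Given $\Lambda$, and $\sum_iK_i$ with arbitrary error of norm $\eta\le\Lambda^{-O(1)}$, Algorithm 1 can be implemented in polynomial time so that, with probability $0.99$, it returns every $K_i$ and the projector onto every $U_i$ to within $\Lambda^{O(1)}\eta$.*

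*Proof.* By Lemmas 6.2 and 6.3 the $P_i$ are stably computable, and hence so are the lists $K_i=P_i\cdot K$. Finally, $U_i$ is the image of $(K_i)_{[1]}$, which has gap at least $\gamma$. ∎

In particular, two models that satisfy these hypotheses and have the same cumulants have the same subspaces.

**Theorem 7.2.** *Fix $k\ge2$, $\ell\ge2k$ and $\delta\in(0,1)$, and let $d$ be sufficiently large. In (1.1), suppose that*

1. *$\sum_ir_i^k\le d^{k-\delta}$ and the mixing is $\rho$-smoothed;*
2. *the cumulant list of every $s_i$ is cohesive and $\gamma$-conditioned;*
3. *$\mathbb E\|s_i\|^{2\ell},\mathbb E\|\xi\|^{2\ell}\le\mu$.*

*Then $\operatorname{poly}(d,\mu,1/\rho,1/\gamma,1/\varepsilon)$ samples and time suffice to recover the projectors onto all the $U_i$ to within $\varepsilon$, up to order, with probability at least $0.9$.*

*Proof.* By Theorem 8.1, with probability $1-1/d$ the quantities $1/\kappa$, $\|A_i\|$ and $1/\sigma_{\min}(A_i)$ are at most $(d/\rho)^{O(1)}$. By the remark after Definition 3.1, Theorem 7.1 applies with $\Lambda=\operatorname{poly}(d,\mu,1/\rho,1/\gamma)$.

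Each entry of $K$ is a fixed polynomial in moments of $y$ of order at most $\ell$, and $\mathbb E\|y\|^{2\ell}\le\operatorname{poly}(\Lambda)$. By Chebyshev's inequality, $\operatorname{poly}(\Lambda/\varepsilon)$ samples estimate $K$ accurately enough with probability $0.99$. ∎

Theorem 1.4 follows by taking $k=2$ and $\ell=4$ and using Lemma 6.4.

*Proof of Theorem 1.5.* Take $k=\lceil c\rceil+1$, so that $\sum_ir_i^k\le d^{k-1/2}$ for large $d$. Take $\ell$ large enough for Lemma 6.5 to hold for every law in the family. Let the constant $t$ bound every $\dim H_i$, and hence the number of pieces of each source.

By Theorem 8.1 and Fact 4.2, with probability $1-2/d$ we have $1/\kappa,\|A_i\|\le\operatorname{poly}$, and any $t$ or fewer of the $A_i$, placed side by side, have least singular value at least $1/\operatorname{poly}$. We estimate $K$ from samples as above.

Each $K_i$ is one of finitely many fixed lists, transported along $A_i$. It is therefore $1/\operatorname{poly}$-conditioned. By Lemma 6.2, each $P_\chi$ is a fixed projector conjugated by $A_i^{\otimes k}$ and composed with $P_i$, so its norm is at most $\operatorname{poly}$. Lemma 6.3 with $\nu=t$ stably computes all the pieces $P\cdot K$.

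It remains to group them. A set of at most $t$ pieces that involves two sources is not connected, because any $t$ of the $U_i$ are independent. All the pieces of one source form a connected set by Lemma 6.5. So the sources correspond exactly to the maximal members among connected sets of size at most $t$, and the supports in each such set span the corresponding $U_i$.

There are polynomially many sets $F$ of at most $t$ pieces. Testing connectedness, and finding the spans, requires only the ranks and images of the matrices $[(P\cdot K)_{[1]}]_{P\in F}$. Each of these is a product of three factors: a concatenation of at most $t$ of the $A_i$, a block-diagonal matrix from a fixed finite set, and the transpose of a block-diagonal matrix of tensor powers of the $A_i$. Its gap is therefore at least $1/\operatorname{poly}$, and Fact 4.1 applies. ∎

## 8 Condition number of smoothed subspaces

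In this section $\operatorname{poly}$ means $(d/\rho)^{O(1)}$, with exponents depending on $k$ and $\delta$.

**Theorem 8.1.** *Fix $k\ge2$ and $\delta\in(0,1)$, and let $d$ be sufficiently large. Suppose that $\sum_ir_i^k\le d^{k-\delta}$ and the mixing is $\rho$-smoothed. With probability at least $1-1/d$, the $U_i$ are $1/\operatorname{poly}$-non-degenerate and all singular values of all $A_i$ lie in $[1/\operatorname{poly},\operatorname{poly}]$.*

The main tool turns a few good choices of a parameter into a statement about random choices.

**Lemma 8.2** (Stacking). *Let $M(u)$ be a matrix with $D$ columns that depends linearly on a vector $u$, with $\|M(u)\|\le\|u\|$. Let $B\ge1\ge\rho>0$. Suppose there are witnesses $u_1^*,\dots,u_g^*$, each of norm at most $B$, such that*
$$\sum_jM(u_j^*)^\top M(u_j^*)\succeq B^{-2}\,\mathrm{Id}.$$
*Let $q\ge1$ and $m\ge2$ be integers. Let $u_1,\dots,u_{qgm}$ be independent Gaussian vectors with arbitrary means, covariance $\rho^2\mathrm{Id}$, and $\mathbb E\|u_t\|^2\le B^2$. Then, with probability at least $1-5Dm^{-q}$,*
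$$\sum_tM(u_t)^\top M(u_t)\succeq\zeta^{2q}\,\mathrm{Id},\qquad\text{where }\ \zeta=\frac{\rho^2}{80\,g\,m^qB^6}.$$

We deduce the theorem first, and then prove the lemma.

### 8.1 Reduction to stacking

*Proof of Theorem 8.1.* Let $L=\lceil d^{1-\delta/k}\rceil$, so that $\sum_ir_i^k\le L^k$ and every $r_i\le L$.

**Separating the modes.** Partition $[d]$ into $k+1$ blocks of size at least $\lfloor d/(k+1)\rfloor$. Let $J$ be the union of two blocks, and call the others $I_1,\dots,I_{k-1}$. Writing $A_i[I]$ for the rows of $A_i$ in $I$, define
$$E_i^0=\operatorname{img}(A_i[J])\wedge\mathbb R^J,\qquad E_i^p=\operatorname{img}(A_i[I_p])\otimes E_i^{p-1}.$$
We will show that the $E_i^{k-1}$ are $1/\operatorname{poly}$-independent.

**Dealing the columns.** Call $G\subseteq[n]$ *$p$-light* if $\sum_{i\in G}r_i^{p+1}\le(k-p)L^{p+1}$. The set $[n]$ is $(k-1)$-light.

Given a $p$-light set $G$ with $p\ge1$, list the pairs $(i,\alpha)$ with $i\in G$ and $\alpha\in[r_i]$ in order of decreasing $r_i$, keeping equal $i$ together. Deal them cyclically into $L$ piles. Since $r_i\le L$, a pile contains each $i$ at most once.

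Give $(i,\alpha)$ weight $r_i^p$. Every pair in a pile, except the first, weighs at most the average of the $L$ pairs dealt just before it. So each pile has weight at most
$$L^p+\frac1L\sum_{i\in G}r_i^{p+1}\le(k-p+1)L^p .$$
Its indices therefore form a $(p-1)$-light set.

Repeating this gives a deterministic tree of at most $kL^{k-1}$ sets. Its leaves have $\sum r_i\le kL\le|J|$. By Fact 4.2 and Markov's inequality, the following hold with probability $1-1/(2d)$, for all choices of $J$: every $\|A_i\|$ is at most $\operatorname{poly}$, and every $A_i[I_p]$ and every leaf matrix $[A_i[J]]_{i\in G}$ has least singular value at least $1/\operatorname{poly}$.

**Induction up the tree.** We claim that for each set $G$ at level $p\ge1$, the spaces $(E_i^p)_{i\in G}$ are $1/\operatorname{poly}$-independent. For $w=(w_{i\alpha})$ with $w_{i\alpha}\in E_i^{p-1}$, define
$$M(u)w=\sum_{i\in G,\ \alpha\in[r_i]}u_{i\alpha}w_{i\alpha}.$$
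Then $\|M(u)\|\le\|u\|$, and $M(u)$ has $D\le kd^{k+1}$ columns. The function $M$ depends only on rows in $J\cup I_1\cup\dots\cup I_{p-1}$. Condition on those rows.

Stacking $M(u)$ over the rows $u$ of $[A_i[I_p]]_{i\in G}$ gives the map
$$w\mapsto\sum_{i,\alpha}\big(A_i[I_p]e_\alpha\big)\otimes w_{i\alpha}.$$
As $\|A_i\|\le\operatorname{poly}$, the claim follows once this map has least singular value at least $1/\operatorname{poly}$. We now give at most $2L$ witnesses, with $B\le\operatorname{poly}$.

If $p\ge2$, take the indicator vectors of the piles. They are witnesses by the induction hypothesis.

If $p=1$, take two vectors for each pile: its indicator, and the vector equal to $i$ at each pair $(i,\alpha)$ of the pile and zero elsewhere. We must show that within a pile, for $w_i\in E_i^0$,
$$\Big\|\sum_iw_i\Big\|^2+\Big\|\sum_i i\,w_i\Big\|^2\ge\frac1{\operatorname{poly}}\sum_i\|w_i\|^2 .\tag{8.1}$$
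After a change of basis of $\mathbb R^J$ with condition number at most $\operatorname{poly}$, the spaces $\operatorname{img}A_i[J]$ in the pile are disjoint coordinate subspaces. The $(a,b)$ entry of $w_i$ then vanishes unless $a$ or $b$ is a coordinate of the $i$-th subspace. So each entry is used by at most two indices $i\ne i'$. Their values $x,x'$ satisfy
$$\max(|x|,|x'|)\le n\big(|x+x'|+|ix+i'x'|\big).$$
Squaring and summing over entries proves (8.1).

Apply Lemma 8.2 with $m=\lceil d^{\delta/(2k)}\rceil$ and a large constant $q=O(k/\delta)$. There are enough rows, because $2qLm\le\lfloor d/(k+1)\rfloor$ for large $d$. The failure probabilities sum to at most $1/(2d)$ over the tree and all choices of $J$. The tree has constant depth, so all bounds remain polynomial.

**Reassembling.** Let $z_i\in U_i^{\otimes(k-1)}\otimes(U_i\wedge V)$. Let $\pi_J$ restrict the modes to $I_{k-1},\dots,I_1,J,J$. Then $\pi_Jz_i\in E_i^{k-1}$, so
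$$\Big\|\sum_iz_i\Big\|^2\ge\Big\|\sum_i\pi_Jz_i\Big\|^2\ge\frac1{\operatorname{poly}}\sum_i\|\pi_Jz_i\|^2 .$$
Restriction to $I_p$ shrinks vectors of $U_i$ by at most a polynomial factor. Hence $\|\pi_Jz_i\|$ is at least $1/\operatorname{poly}$ times the norm of the part of $z_i$ whose last two indices lie in $J$. Every pair of indices lies in some $J$. Summing over $J$ completes the proof. ∎

### 8.2 A potential for small eigenvalues

*Proof of Lemma 8.2.* For $Q\succ0$ and $0<\lambda\le1$, define
$$\Psi_\lambda(Q)=\log\det(\mathrm{Id}+\lambda Q^{-1}).$$
This is nonnegative and decreasing in $Q$. Put $\theta=\rho^2/(8B^4)$ and $c=1/(10gm^q)$, so that $\zeta=c\theta/B^2\le c$. We show that for fixed $Q$ and each $u=u_t$,
$$\mathbb E\big[\Psi_\lambda(Q)-\Psi_\lambda(Q+M(u)^\top M(u))\big]\ \ge\ \tfrac1g\Psi_{\zeta\lambda}(Q)-2Dc.\tag{8.2}$$

**The decrease is a determinant.** Write $M=M(u)$. By the matrix determinant lemma, the decrease inside the expectation equals
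$$\log\det(\mathrm{Id}+MQ^{-1}M^\top)-\log\det C,\qquad C=\mathrm{Id}+M(Q+\lambda)^{-1}M^\top .$$
Let $R=\lambda Q^{-1}-\lambda(Q+\lambda)^{-1}\succeq0$ and $N(u)=M(u)R^{1/2}$. The first matrix is $C+NN^\top/\lambda$. Also $\lambda C\preceq\beta\,\mathrm{Id}$ with $\beta=1+\|u\|^2$. So the decrease is at least
$$\log\det(\mathrm{Id}+N^\top N/\beta).$$

**Comparison with one witness.** Fix a nonzero witness $u^*$, and let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $N^*=N(u^*)$. Let $a$ be the number of them with $\theta\sigma_i^2\ge1$. Let $Y,W$ hold the corresponding left and right singular vectors. Then
$$\det(\mathrm{Id}+N^\top N/\beta)\ge\beta^{-a}\det(Y^\top N(u)W)^2 .$$

Write $u=u_\perp+xu^*$ with $u_\perp\perp u^*$. The scalar $x$ is Gaussian, independent of $u_\perp$, with standard deviation at least $\rho/B$. Given $u_\perp$, the last determinant is a polynomial in $x$ of the form $\prod_{i\le a}\sigma_i(x-z_i)$, with $z_i\in\mathbb C$.

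For every $z$, the variable $|x-z|$ stochastically dominates $|x-\mathbb Ex|$. Since $\mathbb E\log|\mathcal N(0,1)|>-\log2$, we have $\mathbb E\log|x-z|\ge\log(\rho/2B)$. By Jensen's inequality, $\mathbb E\log\beta\le\log(2B^2)$. The expected decrease is therefore at least
$$\sum_i\max\{0,\log(\theta\sigma_i^2)\}\ \ge\ \log\det(\mathrm{Id}+c\theta N^{*\top}N^*)-Dc .\tag{8.3}$$
The last step uses $1+cv\le(1+c)\max(1,v)$ for $v\ge0$. The bound is trivial for a zero witness.

**Averaging over witnesses.** The function $X\mapsto\log\det(\mathrm{Id}+X)$ is increasing and subadditive on positive semidefinite matrices. By hypothesis, $\sum_jN(u_j^*)^\top N(u_j^*)\succeq R/B^2$. Averaging (8.3) shows that the expected decrease is at least
$$\tfrac1g\log\det(\mathrm{Id}+\zeta R)-Dc .$$
Since $\lambda Q^{-1}\preceq R+\mathrm{Id}$, we have $\Psi_{\zeta\lambda}(Q)\le\log\det(\mathrm{Id}+\zeta R)+D\zeta$. This proves (8.2).

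**Putting it together.** Let
$$Q_t=\zeta^{2q}\mathrm{Id}+\sum_{t'\le t}M(u_{t'})^\top M(u_{t'}),\qquad\phi_b=\mathbb E\,\Psi_{\zeta^b}(Q_{bgm}).$$
Sum (8.2), with $\lambda=\zeta^b$, over the $gm$ steps after time $bgm$. By nonnegativity and monotonicity of the potential, $\phi_b\ge m\phi_{b+1}-2Dcgm$. As $m\ge2$, it follows that
$$\phi_q\le m^{-q}D\log(1+\zeta^{-2q})+4Dcg .$$

If the conclusion of the lemma fails, then $Q_{qgm}$ has an eigenvalue below $2\zeta^{2q}$. In that case
$$\Psi_{\zeta^q}(Q_{qgm})\ge\log(1+\zeta^{-q}/2)\ge\max\big\{\tfrac14\log(1+\zeta^{-2q}),\ \tfrac25\big\}.$$
By Markov's inequality, this has probability at most $4Dm^{-q}+10Dcg=5Dm^{-q}$. ∎

## References

- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.
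- [BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS 2019.
- [BESV24] A. Bhaskara, E. Evert, V. Srinivas, A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. STOC 2024.
- [Car98] J.-F. Cardoso. Multidimensional independent component analysis. ICASSP 1998.
- [CGKMS24] P. Chandra, A. Garg, N. Kayal, K. Mittal, T. Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. ITCS 2024.
- [DCC07] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. IEEE Trans. Signal Processing, 2007.
- [DeL08] L. De Lathauwer. Decompositions of a higher-order tensor in block terms, part II: definitions and uniqueness. SIAM J. Matrix Anal. Appl., 2008.
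- [GKS20] A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS 2020.
- [GS24] M. Garrote-López, M. Stephenson. Cumulant tensors in partitioned independent component analysis. arXiv:2402.10089.
- [GT12] H. Gutch, F. Theis. Uniqueness of linear factorizations into independent subspaces. J. Multivariate Analysis, 2012.
- [GVX14] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
- [Har75] D. K. Harrison. A Grothendieck ring of higher degree forms. J. Algebra, 1975.
- [HH00] A. Hyvärinen, P. Hoyer. Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. Neural Computation, 2000.
- [HSS19] S. B. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT 2019; arXiv:2203.02790.
- [JLV23] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. FOCS 2023.
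- [KP19] J. Kileel, J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.
- [MM11] T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. SIAM J. Matrix Anal. Appl., 2011.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [The06] F. Theis. Towards a general independent subspace analysis. NeurIPS 2006.
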